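# A Square-Root Law Between Smoothness and Convergence Rate in Optimal Load-side Frequency Control with Nonsmooth Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonsmooth costs and capacity limits create kinks in the optimal dispatch of a power network. Operator splitting reproduces these kinks with Lipschitz dynamics. This paper determines how much speed is lost when the dynamics are made smoother. We consider all finite-dimensional time-invariant controllers that converge to an isolated optimal equilibrium, uniformly near a kink, and we measure the worst-case error of the full state. Suppose the closed loop has smoothness order $r\ge2$ and $k$ eigenvalues on the imaginary axis at the kink. Then an error $O(t^{-a})$ requires $a\le\min\{1,2k/\sqrt r\}$. For $k\ge2$ and a dispatch that is piecewise affine along a line of injections, feedforward controllers attain this exponent up to an absolute constant. Within the same class, no $C^\infty$ controller has a polynomial rate, and no real analytic controller exists.

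## I. Introduction

In load-side frequency control, controllable loads absorb a power imbalance at least cost while the frequency returns to its nominal value. Tiered prices, storage costs and capacity limits make this optimal load control (OLC) problem nonsmooth. The optimal dispatch typically has a kink wherever a load leaves a breakpoint of its cost or a limit becomes active. A controller must reproduce that kink in steady state. A smooth vector field is nevertheless desirable, since small-signal analysis, backstepping and high-order integration all differentiate it.

Existing methods fall into three types according to their regularity. The first type uses subgradients or projected vector fields and is discontinuous [2], [3]. The second type uses proximal operators. It includes the distributed proximal primal-dual (DPPD) algorithm of Wang, Liu, Cao and Chow [1], who set out to design a smooth algorithm for nonsmooth OLC. They obtain an $O(1/\sqrt t)$ bound, in the lim inf sense, on the velocity of all variables, and leave a linear rate as future work. For their test costs, DPPD is Lipschitz but not differentiable. Related Lipschitz flows converge exponentially under structural assumptions [4]–[6].

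The third type is differentiable and is known to be slower at degenerate solutions. Smooth reformulations of complementarity conditions have singular Jacobians there [7, Ch. 9]. Bregman methods have power-law rates at boundary solutions, with an exponent set by the regularizer [8]. In nonlinear control, smooth feedback is similarly known to preclude exponential stabilization of driftless systems [9], and the regularity of static optimization-based feedback is studied in [10].

These results concern particular methods or are qualitative. To our knowledge, none bounds the rate of every controller in terms of its smoothness. This paper gives such a bound, and so shows how far the smoothness and the rate in [1] can be improved together. Under the isolation and uniformity conditions of Definition 1 below, the contributions are as follows.

1) In any dimension, an error bound $\|z-z^*\|^\gamma\le K\|\dot z\|$ near a kink requires $\gamma\ge\sqrt r$. Consequently, no real analytic controller is admissible.

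2) A full-state rate $O(t^{-a})$ requires $a\le1/(r-1)$ for $1<r\le2$, and $a\le\min\{1,2k/\sqrt r\}$ for $r\ge2$.

3) For piecewise affine dispatch along a line of injections, we construct matching controllers. They attain $\gamma=\sqrt r$ when $r>1$ is an odd square, the first rate bound exactly, and the second up to an absolute constant when $k\ge2$. Thus $\Theta(\sqrt r)$ critical modes are necessary and sufficient to keep the state error at $O(1/\sqrt t)$.

Section II collects the tools, and Section III states the problem. Section IV designs the controllers. Section V proves the bounds, Section VI gives an example, and Section VII concludes.

*Notations*: $\|\cdot\|$ is the Euclidean or induced norm. Positive constants $c,K$ may change between occurrences. We write $X\lesssim Y$ for $X\le KY$, and $X\asymp Y$ if also $Y\lesssim X$. Odd roots are taken to be real.

## II. Preliminaries

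### A. Smoothness Classes

Write $r\ge1$ as $r=\ell+\alpha$ with an integer $\ell\ge0$ and $\alpha\in(0,1]$. A map is of *class $r$* if it is $C^\ell$ and its $\ell$-th derivatives are locally $\alpha$-Hölder. Class 1 means locally Lipschitz, and for integer $r$ every $C^r$ map is of class $r$. A map of class $r$ differs from its degree-$\ell$ Taylor polynomial at the origin by $O(\|\cdot\|^r)$.

### B. Index and Real Analytic Geometry

We use three classical facts.

**(F1)** An asymptotically stable equilibrium of a locally Lipschitz vector field on $\mathbb R^N$ has index $(-1)^N$ [13, Thm. 52.1].

**(F2)** Near a non-isolated point, a real algebraic set of dimension one is a union of finitely many branches that meet only at that point. Each branch is the homeomorphic image of an open interval around $0$ under a convergent power series that sends $0$ to the point. This is [14, Lemma 3.3], applied to each irreducible component.

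**(F3)** Let $f,g$ be continuous subanalytic functions on a compact set, with $f^{-1}(0)\subseteq g^{-1}(0)$. Then $|g|^\gamma\lesssim|f|$ for some $\gamma\ge1$. This is Łojasiewicz's inequality [15, Thm. 6.4].

## III. System Model and Problem Statement

### A. Power network model

We use the connected lossless network of [1], with incidence matrix $C$ and a diagonal matrix $B$ of positive susceptances:
$$\dot\theta=\omega,\qquad M\dot\omega=P^{in}-d-D\omega-CBC^T\theta .$$
Here $d$ is the controllable load and $P^{in}$ is the injection. The diagonal damping $D$ is positive. The diagonal inertia $M$ is positive at generator buses and zero at load buses.

Fix a reference angle and eliminate the load-bus frequencies. The model becomes
$$\dot\chi=A_0\chi+B_0(P^{in}-d).\tag{1}$$
With zero input, the energy $\frac12\omega^TM\omega+\frac12\theta^TCBC^T\theta$ has derivative $-\omega^TD\omega$. By LaSalle's principle and connectivity, $A_0$ is Hurwitz.

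### B. Problem statement

The OLC problem is
$$\min_{d,\theta}\ \sum_if_i(d_i)\quad\text{s.t.}\quad P^{in}-d=CBC^T\theta,\quad \underline P\le BC^T\theta\le\overline P,\tag{2}$$
where $f_i$ includes the indicator of the load limits. Let $P^{in}=P^0+pP^1$, where the constant disturbance $p$ lies in a compact interval $\mathcal I$ with $0$ in its interior.

***Assumption 1*** (Kink): For each $p\in\mathcal I$, problem (2) has a unique optimal load $d^*(p)$. The left and right derivatives of $d^*$ at $0$ exist, are finite, and differ.

***Assumption 2*** (Used only for the constructions): $d^*$ is continuous and piecewise affine on $\mathcal I$, with finitely many pieces.

Assumption 2 holds for the costs $a_id_i^2+b_i|d_i+c_i|$ of [1], with load and line limits, because the graph of $d^*$ is then a finite union of polyhedra.

A time-invariant controller, distributed or centralized, produces a closed loop
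$$\dot z=F(z,p),\qquad d=H(z,p).\tag{3}$$
The vector $z\in\mathbb R^N$ stacks the network and controller states, and $F,H$ are locally Lipschitz.

**Definition 1.** The controller is *admissible* if, after a shift of coordinates, there are a closed ball $\mathcal U$ around $0$, a number $p_0>0$, and equilibria $z^*(p)$ for $|p|\le p_0$, such that $z^*(0)=0$, $H(z^*(p),p)=d^*(p)$, and
$$e(t):=\sup\{\|z(t)-z^*(p)\|:\ z(0)\in\mathcal U,\ |p|\le p_0\}\longrightarrow0 .$$
It is of *class $r$* if $F$ and $H$ are of class $r$ near $(0,0)$. For $r>1$, its number $k$ of *critical modes* is the number of eigenvalues of $A=\partial_zF(0,0)$ on the imaginary axis, counted with multiplicity.

Let $v(t)$ be the corresponding supremum of $\|\dot z(t)\|$. This is the worst-case version of the quantity estimated in [1, Thm. 3]. Clearly
$$e(t)\le\int_t^\infty v(s)\,ds.\tag{4}$$

*Remark 1:* Conserved quantities, such as loop flows and the mean virtual angle in DPPD, are fixed before Definition 1 is applied. Controllers that still have a continuum of equilibria are not covered. Since $k\le N$, every upper bound on a rate exponent below also holds with $N$ in place of $k$.

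## IV. Algorithm Design

### A. Reformulation

Under Assumption 2, with distinct breakpoints $p_j$ ($j\ge1$), one of which is $0$,
$$d^*(p)=\bar d+\bar g\,p+\sum_jg_j|p-p_j| .$$
We therefore set
$$d=\bar d+\bar g\,p+\sum_jg_js_j,\tag{5}$$
where each signal $s_j$ must converge to $|p-p_j|$. The direct design uses one state per breakpoint:
$$\dot x=p-p_j-\phi(x),\qquad s_j=|\phi(x)|.\tag{6}$$
With $\phi(x)=x$, it is Lipschitz and converges exponentially. With $\phi(x)=\operatorname{sgn}(x)|x|^r$, it is of class $r$, but its rate exponent is only $1/(r-1)$.

### B. Root-Chain Controller

Fix an integer $m\ge1$ and an even integer $h\ge2$. Put $n_i=1+ih$ for $0\le i\le m$, and $q=n_m$. All these numbers are odd. The *root chain* with input $u$ and gain $\varepsilon\in(0,1]$ is the polynomial system
$$\dot x_i=\varepsilon^{i-1}\big(x_{i+1}-x_1^{n_i}\big),\quad i=1,\dots,m,\qquad x_{m+1}:=u.\tag{7}$$
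For constant $u=\xi^q$, its only equilibrium is $x_i=\xi^{n_{i-1}}$. Thus $x_1$ computes the $q$-th root of $u$.

For each breakpoint we cascade two chains, with states $x,\tilde x$ and inputs $u,\tilde u$:
$$u=p-p_j,\qquad \tilde u=|x_1|^{q^2},\qquad s_j=\tilde x_1.\tag{8}$$
At equilibrium, $\tilde u=|p-p_j|^q$ and $s_j=|p-p_j|$. The only nonpolynomial term is $|x_1|^{q^2}$, so the closed loop is of class $q^2$.

*Remark 2:* These feedforward controllers serve to show that the lower bounds are tight. They use the slopes of $d^*$ at design time and enforce the limits only in steady state.

## V. Optimality and Convergence Analysis

### A. Optimality

We first ask how well a small velocity can certify optimality.

**Lemma 1.** Let Assumption 1 hold and let the controller be admissible. Then $z^*$ is continuous, every equilibrium in $\mathcal U$ with $|p|\le p_0$ equals $z^*(p)$, and the origin is asymptotically stable for $p=0$. If the controller is of class $r>1$, then $k\ge1$ and $A$ has no eigenvalue with positive real part.

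*Proof:* The map $z^*$ is the uniform limit of the continuous maps $p\mapsto z(t)$ with $z(0)=0$. An equilibrium in $\mathcal U$ is a constant solution, so it equals $z^*(p)$. Stability follows from $e(t)\to0$ and continuous dependence on bounded time intervals. Stability excludes eigenvalues with positive real part. If $A$ were invertible, the implicit function theorem would make $z^*$, and hence $d^*$, differentiable at $0$. ∎

The next lemma produces an analytic arc of approximate equilibria that crosses the kink. Replacing a map by its Taylor polynomial under a Łojasiewicz condition is an idea from the theory of sufficient jets [11].

**Lemma 2.** Let $F$ be of class $r$, and let the origin be asymptotically stable for $p=0$. Suppose $\|z\|^\gamma\lesssim\|F(z,0)\|$ near $0$ for some $\gamma<r$. Then there is a real analytic arc $(z(\tau),p(\tau))$, equal to $(0,0)$ at $\tau=0$, such that $p(\tau)$ vanishes there to odd order and
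$$\|F(z(\tau),p(\tau))\|\lesssim\|(z(\tau),p(\tau))\|^r .$$

*Proof:* See Appendix A. ∎

**Theorem 1.** Let Assumption 1 hold and let the controller be admissible and of class $r$. Suppose that $\gamma_1,\gamma_2\ge1$ and that, near the origin,
$$\|z\|^{\gamma_1}\lesssim\|F(z,0)\|,\qquad\|H(z,p)-d^*(p)\|^{\gamma_2}\lesssim\|F(z,p)\|.\tag{9}$$
Then $\gamma_1\gamma_2\ge r$. In particular, a local error bound
$$\|z-z^*(p)\|^\gamma\lesssim\|F(z,p)\|\tag{10}$$
with $\gamma\ge1$ requires $\gamma\ge\sqrt r$.

*Proof:* Suppose $r>\gamma_1\gamma_2$. Then $r>\gamma_1$, so Lemma 2 applies. Along its arc,
$$\|z\|^{\gamma_1}\lesssim\|F(z,0)\|\lesssim\|F(z,p)\|+|p|\lesssim\|z\|^r+|p| .$$
For small $\tau$, the term $\|z\|^r$ can be absorbed on the left. Hence $\|z\|\lesssim|p|^{1/\gamma_1}$, and
$$\|(z,p)\|^r\lesssim|p|^{r/\gamma_1}=o(|p|).$$
The second inequality in (9) now gives
$$\|H(z,p)-d^*(p)\|\lesssim|p|^{r/(\gamma_1\gamma_2)}=o(|p|).$$
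Let $Q$ be the Taylor polynomial of $H$. The last two estimates yield
$$\frac{d^*(p(\tau))-d^*(0)}{p(\tau)}=\frac{Q(z(\tau),p(\tau))-d^*(0)}{p(\tau)}+o(1).$$
The quotient on the right is meromorphic at $\tau=0$. It is bounded by Assumption 1, so it has a two-sided limit. Since $p(\tau)$ changes sign, the one-sided derivatives of $d^*$ coincide. This contradicts Assumption 1.

Finally, $H$ is locally Lipschitz and $z^*$ is continuous, so (10) implies (9) with $\gamma_1=\gamma_2=\gamma$. ∎

*Remark 3:* Theorem 1 also limits robustness. Take $1\le\gamma<\sqrt r$, and add the constant offset $w=-F(z,p)$ to the vector field at points that violate (10). This gives arbitrarily small offsets that create an equilibrium farther than $\|w\|^{1/\gamma}$ from $z^*(p)$.

**Corollary 1.** Under Assumption 1, no admissible controller has $F$ real analytic and $H$ infinitely differentiable near the origin.

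*Proof:* Suppose one does. By Lemma 1, the graph of $z^*$ coincides near the origin with the analytic set $F^{-1}(0)$. Thus $\|z-z^*(p)\|$ is continuous and subanalytic on a small compact box, and it vanishes wherever $F$ does. By (F3), (10) holds with some finite $\gamma$. Theorem 1 then gives $\gamma\ge\sqrt r$ for every $r$, which is impossible. ∎

### B. Convergence

A trajectory that starts with a small velocity may accelerate, so a rate does not directly imply (10). However, some nearby trajectory must stay slow.

**Lemma 3.** Let $F$ be of class 2 with $F(0,0)=0$ and $k\ge1$ critical modes. There is $c>0$ with the following property. For every $(\bar z,p)$ close enough to the origin with $\delta:=\|F(\bar z,p)\|>0$, some solution of (3) satisfies
$$\|z(t)-\bar z\|\le\sqrt\delta\qquad\text{for }0\le t\le T:=c\,\delta^{-1/(2k)} .$$

*Proof:* See Appendix B. ∎

**Theorem 2.** Let Assumption 1 hold. Let an admissible controller of class $r>1$ satisfy $e(t)=O(t^{-a})$ or $v(t)=O(t^{-1-a})$ for some $a>0$.

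1) If $r\le2$, then $a\le1/(r-1)$.

2) If $r\ge2$, then $a\le\min\{1,\,2k/\sqrt r\}$.

In particular, no admissible $C^\infty$ controller satisfies either estimate.

*Proof:* By (4), we may assume $e(t)=O(t^{-a})$. Statement 1 is proved in Appendix C.

If $r\ge2$, the controller is also of class 2, so $a\le1\le k$. For $(\bar z,p)$ near the origin, the solution in Lemma 3 starts in $\mathcal U$. Hence
$$\|\bar z-z^*(p)\|\le\sqrt\delta+e(T)\lesssim\delta^{a/(2k)} .$$
If $\delta=0$, the left side vanishes by Lemma 1. So (10) holds with $\gamma=2k/a$, and Theorem 1 gives $2k/a\ge\sqrt r$. For a $C^\infty$ controller, let $r\to\infty$. ∎

*Remark 4:* The load alone can converge faster than the full state, but only at a price. Suppose $r\ge2$. Let the state error be $O(t^{-a})$ uniformly over $\mathcal U$ at the single value $p=0$, and let the load error be $O(t^{-b})$ uniformly over $\mathcal U$ and $|p|\le p_0$, with $a,b>0$. Appendix C still gives $a\le1$. Lemma 3 then gives (9) with $\gamma_1=2k/a$ and $\gamma_2=2k/\min\{b,k\}$. Therefore $a\min\{b,k\}\le4k^2/r$.

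We now analyze the controllers of Section IV.

**Lemma 4.** For every $m$ and $h$ there is a gain $\varepsilon$ with the following property. Let $u=\xi^q+w(t)$ in (7), where $w$ is continuous and
$$|\xi|\le K_0,\qquad\|x(0)\|\le K_0,\qquad|w(t)|\le K_0(1+t)^{-q/h}.$$
Then the solution exists for all $t\ge0$, and $y_i:=x_i^{1/n_{i-1}}$ satisfies
$$|y_i(t)^q-\xi^q|\le K(1+t)^{-q/h},\qquad i=1,\dots,m,\tag{11}$$
with $K$ depending only on $K_0,m,h$. If $w=0$ and $\xi\ne0$, the Jacobian at the equilibrium is Hurwitz.

*Proof:* See Appendix D. ∎

**Theorem 3.** Let Assumptions 1 and 2 hold. The following controllers are admissible, and their estimates are uniform over $p\in\mathcal I$ and over any bounded set of initial states.

1) The controller (5), (8), with the gain of Lemma 4, is of class $(1+mh)^2$. It has $k=2m$, $e(t)=O(t^{-1/h})$ and $v(t)=O(t^{-1-1/h})$. For $m=1$, it satisfies (10) with $\gamma=q$, so it attains the bound of Theorem 1.

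2) For $r>1$, the controller (5), (6) with $\phi(x)=\operatorname{sgn}(x)|x|^r$ is of class $r$. It has $k=1$, $e(t)=O(t^{-1/(r-1)})$ and $v(t)=O(t^{-1-1/(r-1)})$.

3) The controller (5), (6) with $\phi(x)=x\exp(-1/x^2)$ and $\phi(0)=0$ is $C^\infty$ and has $v(t)=O(1/t)$.

*Proof:* 1) Apply Lemma 4 to the first chain, with $w=0$ and $\xi^q=p-p_j$. We have $\tilde u=|x_1^q|^q$, and $|\cdot|^q$ is locally Lipschitz. So (11) gives
$$\big|\tilde u-|p-p_j|^q\big|\lesssim(1+t)^{-q/h}.$$
Lemma 4 therefore applies to the second chain, with $\xi=|p-p_j|$.

For odd $n\le q$, the map $s\mapsto s^{n/q}$ is $(n/q)$-Hölder. Hence $|y_i^n-\xi^n|\lesssim(1+t)^{-n/h}$ in both chains. Taking $n=n_{i-1}$ bounds the state errors by $O(t^{-1/h})$. Taking $n=n_i\ge1+h$ in (7) bounds the velocities by $O(t^{-1-1/h})$. These bounds pass to $d-d^*$ and $\dot d$ through (5), and then to $\chi-\chi^*$ and $\dot\chi$ through the Hurwitz system (1).

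The closed-loop Jacobian at $p=0$ is block triangular. The two chains for the breakpoint $0$ give nilpotent blocks, and all other blocks are Hurwitz. Thus $k=2m$.

For $m=1$, a small residual $\|F\|=\delta$ gives $|x_1^q-(p-p_j)|\le\delta$, and then $\big|\tilde x_1^q-|p-p_j|^q\big|\lesssim\delta$. Taking $q$-th roots and using the invertibility of $A_0$ proves (10) with $\gamma=q$.

2), 3) In both cases $\phi$ is an increasing homeomorphism of $\mathbb R$, and $\phi$ and $|\phi|$ have the stated smoothness. Let $\xi=\phi^{-1}(p-p_j)$. Then $x$ moves monotonically toward $\xi$, so $|\dot x|=|\phi(x)-\phi(\xi)|$ is nonincreasing. Therefore
$$\big|s_j(t)-|p-p_j|\big|\le|\dot x(t)|\le\frac2t\,|x(t/2)-\xi| .$$
The right side is $O(1/t)$. Uniform continuity of $\phi^{-1}$ on bounded sets then gives $x\to\xi$ uniformly.

In case 2, also $\frac{d}{dt}|x-\xi|\le-2^{1-r}|x-\xi|^r$, so $|x-\xi|=O(t^{-1/(r-1)})$. At $p=0$, only the breakpoint $0$ has $\phi'(\xi)=0$, so $k=1$. In both cases, (1) shows that $\chi-\chi^*$ and $\dot\chi$ inherit the bound on $d-d^*$. ∎

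**Corollary 2.** Let Assumptions 1 and 2 hold. Let $a^*(r,k)$ be the supremum of all $a$ such that some admissible controller of class $r$ with at most $k$ critical modes has $e(t)=O(t^{-a})$. Then $a^*(r,k)=1/(r-1)$ for $1<r\le2$ and $k\ge1$. For $r\ge2$ and $k\ge2$,
$$\frac15\min\Big\{1,\frac k{\sqrt r}\Big\}\ \le\ a^*(r,k)\ \le\ \min\Big\{1,\frac{2k}{\sqrt r}\Big\}.$$
The same statements hold with $v(t)=O(t^{-1-a})$ in place of $e(t)=O(t^{-a})$.

*Proof:* By Theorems 2 and 3, only the left inequality remains. Take $m=\lfloor k/2\rfloor\ge k/3$, and let $h$ be the smallest even integer with $h\ge\sqrt r/m$. Then $(1+mh)^2\ge r$, and
$$h<3\sqrt r/k+2\le5\max\{1,\sqrt r/k\}.$$
Theorem 3 gives $a^*(r,k)\ge1/h$. ∎

## VI. Case Study

Consider two buses with costs $f_1(d_1)=d_1^2+2|d_1|$ and $f_2(d_2)=d_2^2$, load limits $|d_i|\le1.5$, and a line of capacity 1. Let $P^{in}=(0,1+p)$ with $|p|\le1/2$. This instance satisfies the assumptions of [1]. Equating marginal costs gives
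$$d_1^*(p)=\frac{p+|p|}4,\qquad d_2^*(p)=1+p-d_1^*(p).$$
So Assumptions 1 and 2 hold, and even this network has no admissible analytic controller.

The smallest root-chain controller is
$$\dot x=p-x^3,\qquad\dot{\tilde x}=|x|^9-\tilde x^3,\qquad d_1=\frac{p+\tilde x}4,\qquad d_2=1+p-d_1 .$$
It is of class 9 and has state error $O(1/\sqrt t)$. The table evaluates Theorems 2 and 3 for three classes.

| Class $r$ | $a$ for design (6) | $a$ for (8), $k=2$ | Bound on $a$, $k=2$ | Modes necessary for $a=1/2$ | Modes sufficient for $a=1/2$ |
|---|---|---|---|---|---|
| $3^2$ | 1/8 | 1/2 | 1 | 1 | 2 |
| $21^2$ | 1/440 | 1/20 | 4/21 | 6 | 20 |
| $101^2$ | 1/10200 | 1/100 | 4/101 | 26 | 100 |

## VII. Conclusion

At a kink of a piecewise affine dispatch, the best full-state rate exponent of an admissible controller has order $\min\{1,k/\sqrt r\}$ for $r,k\ge2$. The best velocity exponent of an admissible $C^\infty$ controller is exactly 1, and analytic controllers are never admissible. These bounds do not exclude a linear rate for DPPD itself, which is only Lipschitz. They quantify the cost of any further smoothness. For fixed even $k$ and $r\to\infty$, our two bounds on the exponent differ by a factor tending to 4. The exact constant and the case of non-isolated equilibria remain open.

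## Appendix

### A. Proof of Lemma 2

Let $\hat F$ be the Taylor polynomial of $F$, and fix an integer $L>r$. For $b\in\mathbb R^N$, define
$$G_i(z,p)=\hat F_i(z,p)+z_i^L-b_ip^L,\qquad i=1,\dots,N .$$
Then $\|F-G\|\lesssim\|(z,p)\|^r$ near the origin. By Sard's theorem, we can choose $b$ so that $0$ is a regular value of $G(\cdot,1/\nu)$ for every positive integer $\nu$.

Since $\gamma<r$, there is a small $\rho>0$ with
$$\|G(z,0)-F(z,0)\|<\|F(z,0)\|\qquad\text{for }0<\|z\|\le\rho .$$
So $0$ is the only zero of $G(\cdot,0)$ in this ball. By (F1) and homotopy invariance, $G(\cdot,p)$ has degree $(-1)^N$ on the ball for all small $p$. For large $\nu$, the map $G(\cdot,1/\nu)$ thus has an odd number of zeros in the ball. By compactness, these zeros tend to $0$ as $\nu\to\infty$.

For fixed $p$, the equations $G=0$ express each $z_i^L$ through terms of lower total degree in $z$. On their solution set, every polynomial therefore agrees with a combination of the $L^N$ monomials whose exponents are all below $L$. So there are at most $L^N$ solutions for each $p$. It follows that the real algebraic set $G^{-1}(0)\subset\mathbb R^{N+1}$ has dimension one, with the origin as a non-isolated point.

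Apply (F2) at the origin. On each branch $p(\tau)\not\equiv0$, because the fibers are finite. Shorten the branches so that they satisfy $\|z\|<\rho$ and $p(\tau)$ is strictly monotone on each side of $0$. For large $\nu$, they contain all the zeros counted above. A branch on which $p$ has even order contains either zero or two of them. The total is odd, so $p$ has odd order on some branch. On that branch, $\|F\|=\|F-G\|\lesssim\|(z,p)\|^r$. ∎

### B. Proof of Lemma 3

We use the Lyapunov–Perron method on a finite interval $[0,T]$ with $T\ge1$. Let $J=\partial_zF(\bar z,p)$. By continuity, there is a fixed $\sigma>0$ such that at least $N-k$ eigenvalues of $J$ satisfy $|\operatorname{Re}\lambda|\ge\sigma$.

Put $J$ in upper triangular form by a unitary change of basis, and solve $\dot y=Jy+g$ from the last row upward. In row $i$, impose $y_i(0)=0$ if $\operatorname{Re}\lambda_i\le0$, and $y_i(T)=0$ otherwise. Then
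$$\|y_i\|_\infty\le T_i\Big(\|g\|_\infty+\|J\|\sum_{l>i}\|y_l\|_\infty\Big),\qquad T_i=\min\{T,\,1/|\operatorname{Re}\lambda_i|\}.$$
Induction gives $\|y\|_\infty\lesssim\prod_i(1+T_i)\,\|g\|_\infty$. Return to the original basis and take real parts. This defines a linear operator $\mathcal S$ on $C([0,T],\mathbb R^N)$ with
$$\frac d{dt}\mathcal Sg=J\mathcal Sg+g,\qquad\|\mathcal S\|\le K_1T^k,$$
where $K_1$ does not depend on $(\bar z,p)$ or $T$.

Write $F(\bar z+y,p)=F(\bar z,p)+Jy+R(y)$. Then $R(0)=0$. Since $F$ is of class 2, $R$ is $K_2\sqrt\delta$-Lipschitz on $\|y\|\le\sqrt\delta$. Choose $T$ by
$$K_1T^k=\frac1{2(1+K_2)\sqrt\delta}.$$
Near the origin $\delta$ is small, so $T\ge1$. The map $y\mapsto\mathcal S\big(F(\bar z,p)+R(y)\big)$ sends the ball $\|y\|_\infty\le\sqrt\delta$ into itself and is a $\frac12$-contraction. Its fixed point gives the required solution $z=\bar z+y$. ∎

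### C. Proof of Statement 1 of Theorem 2

We combine an invariant cone with Liouville's formula. Set $p=0$ and $\alpha=r-1$. By Lemma 1, there are linear coordinates $z=(x,y)\in\mathbb R^k\times\mathbb R^{N-k}$, with $k\ge1$, and a number $\sigma>0$ such that $A=\operatorname{diag}(A_c,A_s)$ and
$$\operatorname{tr}A_c=0,\qquad x^TA_cx\ge-\sigma\|x\|^2,\qquad y^TA_sy\le-3\sigma\|y\|^2 .$$
Choose a ball on which $\|\partial_zF(z,0)-A\|\le\min\{\sigma,K\|z\|^\alpha\}$. By stability, there is a $k$-dimensional disc $\mathcal D\subset\mathcal U\cap\{y=0\}$ whose trajectories stay in that ball.

Let $\zeta=(\zeta_x,\zeta_y)$ be the difference of two such trajectories, or a solution of the variational equation along one. Then $\dot\zeta=(A+R(t))\zeta$ with $\|R\|\le\sigma$. The quantity $\Gamma=\|\zeta_x\|^2-\|\zeta_y\|^2$ satisfies
$$\tfrac12\dot\Gamma\ge-\sigma\|\zeta_x\|^2+3\sigma\|\zeta_y\|^2-\sigma\|\zeta\|^2=-2\sigma\Gamma .$$
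So $\Gamma$ stays positive if it starts positive. Hence $x(0)\mapsto x(t)$ is injective on $\mathcal D$, the matrix $X=\partial x(t)/\partial x(0)$ is invertible, and $Y=\partial y(t)/\partial x(0)$ satisfies $\|YX^{-1}\|\le1$. Therefore
$$\frac d{dt}\log\det X=\operatorname{tr}\big(A_c+R_{11}+R_{12}YX^{-1}\big)\ge-K\min\{1,\|z(t)\|^\alpha\}.$$
If $a\alpha>1$, the right side is integrable, uniformly on $\mathcal D$. The image of $\mathcal D$ under $x(0)\mapsto x(t)$ then has $k$-volume bounded away from zero. But this image shrinks to the origin. Hence $a\le1/\alpha$. ∎

### D. Proof of Lemma 4

We adapt the recursive Lyapunov construction for homogeneous observers in [12], so that the estimates are uniform in $\xi$.

For real $j\ge1$, let $\Lambda_j(y,y')=|y-y'|(|y|+|y'|)^{j-1}$. Then
$$\Lambda_j(y,y')\asymp\big|\operatorname{sgn}(y)|y|^j-\operatorname{sgn}(y')|y'|^j\big|\asymp|y-y'|\,(|y|+|y-y'|)^{j-1}.\tag{12}$$
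In particular, $\Lambda_j$ obeys the triangle inequality up to a constant.

Put $J=q+h/2$. If $j,j'\ge1$, $j+j'=2J$ and $0<\eta\le1$, then
$$\Lambda_j(y,y')\Lambda_{j'}(y,y'')\lesssim\eta\,\Lambda_J(y,y')^2+\eta^{-j}\Lambda_J(y,y'')^2 .\tag{13}$$
This is a shifted Young inequality (cf. [16]). By the last form in (12), the first term suffices when $|y-y''|\le\eta|y-y'|$, and the second suffices otherwise.

Set $y_{m+1}=\xi$, and define
$$\delta_i=\Lambda_J(y_i,y_{i+1}),\quad\Delta^2=\sum_{i=1}^m\delta_i^2,\quad E=\max_i|y_i^q-\xi^q|,\quad\varrho=\max_{i\le m+1}|y_i| .$$
With $b=\max_i|y_i-\xi|$, we have $\varrho\asymp|\xi|+b$. Then (12) gives $E\asymp b\varrho^{q-1}$ and $\Delta\asymp b\varrho^{J-1}$. Hence
$$\Delta^2\asymp\varrho^hE^2,\qquad E\le2\varrho^q.\tag{14}$$

For $1\le i\le m$, write $n=n_{i-1}$ and define
$$W_i=\frac n{2q}\,y_i^{2q}-y_i^n\,y_{i+1}^{2q-n}+\frac{2q-n}{2q}\,y_{i+1}^{2q}.$$
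By Young's inequality, $W_i\ge0$, with equality only if $y_i=y_{i+1}$. At $y_i=y_{i+1}=\pm1$, its second derivative in $y_i$ is $n(2q-n)>0$. Homogeneity therefore gives $W_i\asymp\Lambda_q(y_i,y_{i+1})^2$.

As a function of $x$, $W_i$ is $C^1$, with
$$\frac{\partial W_i}{\partial x_i}=y_i^{2q-n}-y_{i+1}^{2q-n},\qquad\frac{\partial W_i}{\partial x_{i+1}}=\frac{2q-n}{n_i}\,y_{i+1}^{2q-n-n_i}\big(y_{i+1}^n-y_i^n\big).$$
The latter derivative occurs only for $i<m$, and its modulus is $\lesssim\Lambda_{2q-n_i}(y_i,y_{i+1})$.

Apart from the term $w$ in the last equation, (7) reads
$$\varepsilon^{1-i}\dot x_i=\big(y_{i+1}^{n_i}-y_i^{n_i}\big)+\big(y_i^{n_i}-y_1^{n_i}\big).$$
There are four contributions to $\varepsilon^{1-i}\dot W_i$. The constants in their bounds do not depend on $\varepsilon$.

- The first bracket times $\partial W_i/\partial x_i$ is at most $-2c\,\delta_i^2$, because $(2q-n)+n_i=2J$.
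- By (13) with small $\eta$, the second bracket contributes at most $c\,\delta_i^2+K\sum_{l<i}\delta_l^2$.
- For $i<m$, split $\dot x_{i+1}$ in the same way and apply (13) with base point $y_{i+1}$ and $\eta=1$. This contributes at most $K\varepsilon\Delta^2$.
- The input $w$ appears only for $i\in\{m-1,m\}$. Its coefficient is $\lesssim\Lambda_{q+h}(y_i,y_{i+1})\lesssim\varrho^hE$.

Adding these gives
$$\varepsilon^{1-i}\dot W_i\le-c\,\delta_i^2+K\sum_{l<i}\delta_l^2+K\varepsilon\Delta^2+K\varrho^hE|w| .$$
Let $V=\sum_i\lambda^i\varepsilon^{1-i}W_i$. Choose $\lambda>0$ small enough to absorb the sums over $l<i$. Then choose $\varepsilon$ small enough to absorb the terms $K\varepsilon\Delta^2$. By (14), with new constants,
$$V\asymp E^2,\qquad\dot V\le-\varrho^hE\,(cE-K|w|).\tag{15}$$
Since $E\le2\varrho^q$, there are $c_1,K_1>0$ such that $\dot V\le-c_1V^{1+h/(2q)}$ whenever $V\ge K_1w^2$.

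Let $\overline V=L(1+t)^{-2q/h}$. For $L$ large in terms of $K_0,m,h$,
$$\overline V(0)>V(0),\qquad\overline V\ge K_1w^2,\qquad\dot{\overline V}>-c_1\overline V^{\,1+h/(2q)} .$$
So $V$ can never reach $\overline V$. This proves global existence and (11).

Finally, if $w=0$ and $\xi\ne0$, then (15) gives $\dot V\le-c|\xi|^hV$. Near the equilibrium $x^*$, we also have $V\asymp\|x-x^*\|^2$. The equilibrium is thus exponentially stable, and its Jacobian is Hurwitz. ∎

## References

[1] Y. Wang, S. Liu, X. Cao, and M.-Y. Chow, "An operator splitting scheme for distributed optimal load-side frequency control with nonsmooth cost functions," arXiv:2311.11681, 2023.

[2] E. Mallada, C. Zhao, and S. H. Low, "Optimal load-side control for frequency regulation in smart grids," *IEEE Trans. Autom. Control*, 2017.

[3] Z. Wang et al., "Distributed optimal load frequency control considering nonsmooth cost functions," arXiv:1906.02379, 2019.

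[4] N. K. Dhingra, S. Z. Khong, and M. R. Jovanović, "The proximal augmented Lagrangian method for nonsmooth composite optimization," *IEEE Trans. Autom. Control*, 2019.

[5] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, 2019.

[6] I. K. Ozaslan, P. Patrinos, and M. R. Jovanović, "Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems," arXiv:2408.15969, 2024.

[7] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[8] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "The rate of convergence of Bregman proximal methods: Local geometry vs. regularity vs. sharpness," arXiv:2211.08043, 2022.

[9] R. T. M'Closkey and R. M. Murray, "Exponential stabilization of driftless nonlinear control systems using homogeneous feedback," *IEEE Trans. Autom. Control*, 1997.

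[10] P. Mestres, A. Allibhoy, and J. Cortés, "Regularity properties of optimization-based controllers," arXiv:2311.13167, 2023.

[11] T.-C. Kuo, "Characterizations of v-sufficiency of jets," *Topology*, 1972.

[12] V. Andrieu, L. Praly, and A. Astolfi, "Homogeneous approximation, recursive observer design, and output feedback," *SIAM J. Control Optim.*, 2008.

[13] M. A. Krasnosel'skii and P. P. Zabreiko, *Geometrical Methods of Nonlinear Analysis*. Springer, 1984.

[14] J. Milnor, *Singular Points of Complex Hypersurfaces*. Princeton Univ. Press, 1968.

[15] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, 1988.

[16] L. Diening and F. Ettwein, "Fractional estimates for non-differentiable elliptic systems with general growth," *Forum Math.*, 2008.
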